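\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Nonparametric sparse learning with nonresponse in polynomial time: a spectral dichotomy and sharp query rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
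\maketitle

\begin{abstract}
We ask when sparse nonparametric imputation is possible without a search over subsets of the $p$ covariates. The regression function is a constant plus an element of a kernel ball on an unknown active set, and the noise has constant variance. For dimension-free radial kernels that vanish at infinity, and for product kernels with a unimodal spectral density, the answer is decided by Krein's logarithmic integral.

Suppose that the integral diverges, as it does for the Gaussian kernel, and that the response probability and the conditional covariate densities are estimable and bounded above and below. Then the active set of any signal of fixed size is recovered in time linear in $p$, whatever its order of interaction. Given a rate for the response model, augmented probability weighting is asymptotically normal with the oracle variance. If the integral converges, as it does for Mat\'ern kernels, neither guarantee is possible in polynomial time under the sparse parity hypothesis. Under the same hypothesis and for all these kernels, no polynomial-time estimator of the mean is uniformly consistent without a response model.

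Finally, take the Gaussian kernel, uniform covariates, bounded outcomes and response probability $1/2$. With between $p^k(\log n)^C$ and $cp^{k+1}/n$ statistical queries of accuracy $n^{-1/2}$, the minimax squared regression error has exact order $(\log\log n/\log n)^{k/2}$.
\end{abstract}

\section{Introduction}

Adjusting for nonresponse requires the covariates that predict the outcome, and these often have to be found among a very large number of candidates. Augmented inverse probability weighting (AIPW) turns an imputation model and a response model into an interval estimator \citep{RRZ,DML}. One would like the imputation step to allow arbitrary interactions, to need a sample size logarithmic in the dimension $p$, and to avoid enumerating subsets. This paper studies when the three demands are compatible.

Without a limit on computation, a sample size of order $\log p$ suffices to select a fixed number of covariates \citep{CD}. Gradient methods in a reproducing kernel Hilbert space (RKHS) were designed to avoid the search \citep{Rosasco,HWL}. \citet{HMW} combined such a method with AIPW, using the Gaussian kernel in practice. Their theory places the regression function in the RKHS on all $p$ covariates. However, the univariate Gaussian RKHS contains no function that is a nonzero constant on an interval \citep{SHS}. On a cube, that assumption therefore excludes every nonzero sparse function. The natural repair is to impose it on the active covariates only, and it is then unclear whether any fast method exists.

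The obstacle is the sparse noisy parity problem. All known algorithms take time $p^{\Omega(s)}$ to find a noisy parity of $s$ bits \citep{FGKP,Valiant}. For a fixed sparse function, the statistical query complexity is governed by its leap exponent \citep{JMS}, and guarantees for kernel selection methods rely on hierarchical or low-degree signals \citep{RLJ,Zhu}. Polynomials of continuous covariates are an important exception. \citet{APVZ} learned them by correlating the \emph{squared} response with orthogonal polynomials, and \citet{CM} treated low-rank polynomials by thresholding and compactness. Second moments are also used to screen for interactions \citep{JL,FKLL}. We borrow both the squared response and the use of compactness. The polynomial results do not cover an RKHS ball, whose elements have no leading term.

On the weighting side, a sparse response model can be fitted by convex optimization \citep{Meier}. Double robustness suggests that this model may be wrong as long as the outcome model is right, and the simulations of \citet{HMW} point the same way. Computational gaps for missing data have recently been studied under nonignorable contamination \citep{Verchand}. Here the outcomes are missing at random.

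Our results concern stationary kernels and noise of constant variance, the noise model of \citet{HWL}. Let $S$ be the univariate spectral density, assumed unimodal, and define Krein's integral
\begin{equation}\label{eq:krein}
\cK=\int_1^\infty\frac{\log\{1/S(\omega)\}}{\omega^2}\,d\omega .
\end{equation}
There are three contributions.
\begin{enumerate}
\item \emph{A dichotomy.} Suppose $\cK=\infty$, and that the response probability and conditional covariate densities are estimable and bounded above and below. Then a signal of fixed size is selected exactly in time linear in $p$. Given a rate for the response model, AIPW has its oracle limit law (Theorems~\ref{thm:select} and~\ref{thm:clt}). If $\cK<\infty$, both tasks are intractable under the sparse parity hypothesis (Theorem~\ref{thm:converse}).
\item \emph{A computational failure of double robustness.} Under the same hypothesis, and whatever the value of $\cK$, a correct outcome model alone does not allow uniformly consistent estimation of the mean in polynomial time (Theorem~\ref{thm:robust}).
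\item \emph{A sharp trade-off.} For the Gaussian kernel with uniform covariates, bounded outcomes and response probability $1/2$, we find the minimax statistical query rate at budget about $p^k$ for every $k\ge1$, when $p$ is large relative to $n$. Each extra factor of $p$ multiplies the squared error by a factor of order $(\log\log n/\log n)^{1/2}$ (Theorem~\ref{thm:sq}).
\end{enumerate}

Section~\ref{sec:method} describes the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses their scope. The proofs are in Appendix~\ref{sec:proofs}.

\section{Method}\label{sec:method}

Let $I=[-1,1]$ and $\bX\in I^p$, and consider
\[
Y=f^*(\bX)+\epsilon,\qquad f^*(\bx)=\mu+h(\bx_{\cA^*}),
\]
where $\cA^*\subseteq\{1,\dots,p\}$ is unknown and is empty when $h=0$. We observe $n$ independent copies of $(\bX,\delta,\delta Y)$, where $\Pr(\delta=1\mid\bX,Y)=\pi^*(\bX)$. The target is $\theta^*=\E(Y)$.

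For each $s$, let
\[
K_s(\bx,\bu)=\int_{\R^s}e^{\ii\bo^\top(\bx-\bu)}S_s(\bo)\,d\bo,
\]
where $S_s$ is an even probability density. The RKHS $\cH_s$ consists of the real functions
\begin{equation}\label{eq:rkhs}
h(\bx)=\int e^{\ii\bo^\top\bx}a(\bo)\,d\bo,\qquad \|h\|_K^2=\int\frac{|a|^2}{S_s}<\infty .
\end{equation}
Every element of the RKHS on $I^s$ extends to such a function with the same norm. We also use \eqref{eq:rkhs} for complex functions, for which taking the real part does not increase the norm.

We write $\|\cdot\|_2$ for the $L^2$ norm under the law of $\bX$. The inner product under the uniform probability on a cube is $\langle\cdot,\cdot\rangle$. The Legendre polynomial of degree $j$ is $L_j$, so that $|L_j|\le1$ on $I$ and $\langle L_j,L_j\rangle=1/(2j+1)$. An undecorated $\pi$ is the usual constant.

\subsection{Estimation of $\cA^*$ via two moments}

For $l\in\cA^*$, consider
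\begin{equation}\label{eq:v}
v_l(t)=\E\{h(t,\bX_{\cA^*\setminus l})^2\},\qquad t\in\R,
\end{equation}
where $t$ replaces the $l$th covariate. This function tends to zero at infinity. We will show that, when $\cK=\infty$, it cannot be a positive constant on $I$. Hence every active covariate is visible on its own, through either $Y$ or $Y^2$.

Let $\rho_l(\bx)$ be the conditional density of $X_l$ given the other covariates, relative to the uniform probability on $I$. Divide the sample into two halves, and divide one half into three equal parts $D_1,D_2,D_3$. Obtain pilot estimators $\widehat\pi$ and $\widehat\rho_l$ from $D_1$. Let $\widetilde y_i$ be $y_i$ clipped at $\pm b_n$, where $b_n=\{n/\log(np)\}^{1/4}$. Compute
\[
T_{l,j,r}=\frac1{|D_2|}\sum_{i\in D_2}\frac{\delta_i\,\widetilde y_i^{\,r}\,L_j(x_{il})}{\widehat\pi(\bx_i)\widehat\rho_l(\bx_i)},\qquad 1\le j\le\lceil\log n\rceil,\quad r=1,2,
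\]
and set
\[
\widehat\cA=\Big\{l:\max_{j,r}|T_{l,j,r}|>\gamma_n\Big\}.
\]
The threshold $\gamma_n$ is given in Theorem~\ref{thm:select}. Given the weights, this step takes $O(np\log n)$ operations. It does not use the kernel.

\subsection{Estimation of $f^*(x)$ and $\theta^*$}

In the RKHS of the kernel $1+K_{|\widehat\cA|}$ on the selected covariates, with $K_0=0$, let
\begin{equation}\label{eq:ridge}
\widehat f=\argmin_f\Big[\frac1{|D_3|}\sum_{i\in D_3}\delta_i\{y_i-f(\bx_i)\}^2+n^{-1/3}\|f\|^2\Big].
\end{equation}
For $i$ in the other half, put
\[
\widehat y_i=\widehat f(\bx_i)+\delta_i\{y_i-\widehat f(\bx_i)\}/\widehat\pi(\bx_i).
\]
Then exchange the halves, as in \citet{DML}. Let $\widehat\theta$ and $\widehat\sigma^2$ be the sample mean and variance of $\widehat y_1,\dots,\widehat y_n$. Apart from the pilot estimators, the total cost is $O(n^2p+n^3)$.

\section{Theoretical Properties}\label{sec:theory}

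Fix constants $B>0$, $M\ge1$ and $\kappa\in(0,1/4]$.

\medskip
\noindent{\bf Assumption 1}: All univariate marginals of all the $S_s$ equal one density $S$, which is nonincreasing on $(0,\infty)$. Moreover, $S_s(\bo)\ge S(\|\bo\|_\infty)^s$.

\noindent{\bf Assumption 2}: $\|h\|_K\le B$, $\E(\epsilon\mid\bX)=0$ and $\E(Y^4\mid\bX)\le M$. The variance $\Var(\epsilon\mid\bX)=\sigma_0^2$ is an unknown constant.

\noindent{\bf Assumption 3}: $\pi^*\ge\kappa$, and $\kappa\le\rho_l\le1/\kappa$ for all $l$.

\noindent{\bf Assumption 4}: The pilot estimators are at least $\kappa$. For a known $a_n$, with probability at least $1-\Delta_n$,
\[
\E_{\bX}|\widehat\pi-\pi^*|+\max_l\E_{\bX}|\widehat\rho_l-\rho_l|\le a_n .
\]
Fitting and evaluating them takes $p\,n^{O(1)}$ operations.

\noindent{\bf Assumption 5} (sparse parity hypothesis): Consider independent samples $(\boldsymbol z,b)$ with $\boldsymbol z$ uniform on $\{\pm1\}^p$ and $b\in\{\pm1\}$. Under the null, $\E(b\mid\boldsymbol z)=0$. Under the alternative, $\E(b\mid\boldsymbol z)=\frac12\prod_{l\in\cA}z_l$ for some $\cA$ of size $s$. For every $C$ there is an $s$ for which no randomized, possibly nonuniform, algorithm running in time $O(p^C)$ decides this problem with worst-case error at most $1/3$ for all large $p$.
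\medskip

Assumption 1 holds for every product kernel with a unimodal spectral density. It also holds for every normalized continuous radial kernel that is positive definite in all dimensions and vanishes at infinity. Indeed, Schoenberg's theorem gives $S_s(\bo)=\E\prod_l g_T(\omega_l)$, where $g_T$ is a centered normal density with random scale, and Jensen's inequality applies. The integral \eqref{eq:krein} diverges for the Gaussian and inverse multiquadric kernels. It converges for the Laplace and Mat\'ern kernels.

Assumptions 3--4 allow dependent covariates. The condition on $\widehat\rho_l$ is of the same kind as in model-X inference \citep{Candes}. Its accuracy requirement is void for a known design, and histograms meet it for independent covariates with uniformly Lipschitz densities. Assumption 5 is used only for lower bounds.

\subsection{Divergent integral}

\begin{lemma}\label{lem:flat}
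Suppose Assumption 1 holds and $\cK=\infty$. For every $\tau>0$ there are $J<\infty$ and $\eta_0>0$, depending only on $S,B,\tau$, with the following property. Let $\phi$ be a random element of $\cH_1$ with $\|\phi\|_K\le B$, and let $v(t)=\E\phi(t)^2$. If $\langle v,1\rangle\ge\tau^2$, then $\max_{1\le j\le J}|\langle v,L_j\rangle|\ge\eta_0$.
\end{lemma}

Lemma~\ref{lem:flat} is univariate. This is why the constants in the next theorem involve neither $p$ nor $|\cA^*|$.

\begin{theorem}\label{thm:select}
Suppose Assumptions 1--4 hold and $\cK=\infty$. Let
\[
\gamma_n=C_0\big[\{\log(np)/n\}^{1/2}+a_n\big],
\]
with $C_0=C_0(M,\kappa)$ sufficiently large. For every $\tau>0$ there is $c_\tau=c(\tau,S,B,M,\kappa)>0$ such that, if $\gamma_n\le c_\tau$, then with probability at least $1-n^{-1}-\Delta_n$,
\[
\widehat\cA\subseteq\cA^*,\qquad\text{and}\qquad\widehat\cA=\cA^*\ \text{ if }\ \|h\|_2\ge\tau .
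\]
\end{theorem}

With known weights, $n\ge C_\tau\log p$ observations therefore suffice. No hierarchy is assumed, and no lower bound is imposed on the effect of each covariate. Only the overall size of $h$ enters.

\begin{lemma}\label{lem:ridge}
Suppose Assumption 2 holds and $\pi^*\ge\kappa$. For any $\widehat\cA$ independent of $D_3$, the estimator \eqref{eq:ridge} satisfies
\[
\E\big(\|\widehat f-f^*\|_2^2\mid\widehat\cA\big)\le C(B,M,\kappa)\big\{n^{-1/3}+\|h\|_2^2\,1(\widehat\cA\ne\cA^*)\big\}.
\]
\end{lemma}

Let $\sigma^2=\Var\{f^*(\bX)\}+\sigma_0^2\,\E\{1/\pi^*(\bX)\}$. This is the asymptotic variance of the AIPW estimator that knows $f^*$ and $\pi^*$.

\begin{theorem}\label{thm:clt}
Consider any sequence of laws satisfying the assumptions of Theorem~\ref{thm:select}, with $\gamma_n+\Delta_n\to0$ and $\sigma^2$ bounded away from zero. Suppose that one of the following holds.
\begin{enumerate}
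\item[(a)] $\|\widehat\pi-\pi^*\|_2=o_{\mathbb P}(n^{-1/3})$, and for a fixed $\tau>0$ each law has $h=0$ or $\|h\|_2\ge\tau$.
\item[(b)] $\|\widehat\pi-\pi^*\|_2=O_{\mathbb P}(n^{-1/2})$.
\end{enumerate}
Then $\sqrt n(\widehat\theta-\theta^*)/\sigma\to\mathrm N(0,1)$ in distribution, and $\widehat\sigma/\sigma\to1$ in probability.
\end{theorem}

The rate in (a) is the one that \citet{HMW} ask of the group lasso. Case (b) covers known and fixed-dimensional parametric response models, and needs no signal condition.

\subsection{Computational lower bounds}

Call a family $\{P_\cA\}$ \emph{$p^C$-indistinguishable} from $P_0$ if there are no constants $\alpha<\beta$ and no test with the following properties. The test runs in time $O(p^C)$ on independent observations. For all large $p$, it accepts with probability at most $\alpha$ under $P_0$ and at least $\beta$ under every $P_\cA$. The sample size is limited only by the running time.

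\begin{theorem}\label{thm:converse}
Suppose Assumptions 1 and 5 hold and $\cK<\infty$. For every $C$ there are $s$ and $\tau>0$ with the following property. For $|\cA|=s$, let $P_\cA$ have uniform covariates, $\pi^*\equiv1/2$, independent logistic noise of scale $1/10$, and
\[
f^*(\bx)=\tau\cos\Big(\pi\sum_{l\in\cA}x_l\Big).
\]
Let $P_0$ make $Y$ independent of $(\bX,\delta)$, with the same marginals. All these laws satisfy Assumptions 2--3, and $\{P_\cA\}$ is $p^C$-indistinguishable from $P_0$.

Consequently, no procedure running in time $O(p^C)$ recovers $\cA^*$ with probability at least $2/3$ under all these laws for all large $p$. Nor does any such estimator $\widetilde\theta$ satisfy $\sqrt n(\widetilde\theta-\theta^*)/\sigma\to\mathrm N(0,1)$ uniformly over them as $p\to\infty$.
\end{theorem}

Under Assumption 5, Theorems~\ref{thm:select}--\ref{thm:converse} leave no intermediate case. Either time linear in $p$ suffices for every fixed signal size, or no fixed power of $p$ does. The next result shows that the response model is indispensable on both sides of this boundary.

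\begin{theorem}\label{thm:robust}
Suppose Assumptions 1 and 5 hold. Let $\mathcal M_s$ be the set of laws satisfying Assumption 2 with uniform covariates, $|Y|\le1$ and $|\cA^*|\le s$, in which $\pi^*$ is a function of $\bx_{\cA^*}$ with values in $[1/4,3/4]$. For every $C$ there are $s$ and $c>0$ such that no estimator $\widetilde\theta$ running in time $O(p^C)$ satisfies
\[
\inf_{P\in\mathcal M_s}P(|\widetilde\theta-\theta^*|<c)\ge2/3\qquad\text{for all large }p .
\]
\end{theorem}

\begin{rem}\label{rem:search}
The obstruction is computational. Fit \eqref{eq:ridge} on every set of at most $s$ covariates, clip to $[-1,1]$, and choose a fit by its squared error on held-out respondents. Lemma~\ref{lem:ridge} and Hoeffding's inequality give squared risk $O\{n^{-1/3}+(s\log p/n)^{1/2}\}$ on $\mathcal M_s$. Averaging this fit estimates $\theta^*$ consistently when $s\log p=o(n)$.
\end{rem}

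\subsection{Sharp rates for the Gaussian kernel}

Let $K_s(\bx,\bu)=\exp(-\|\bx-\bu\|^2/2)$. Let $\mathcal G$ be the set of laws satisfying Assumption 2 with $B=1$, uniform covariates, $|Y|\le1$ and $\pi^*\equiv1/2$. The size of $\cA^*$ is not prescribed.

A statistical query \citep{Kearns} is a function of one observation with values in $[-1,1]$. An oracle returns its expectation with an arbitrary error of at most $n^{-1/2}$. Let $R(n,p,q)$ be the minimax value of $\E\|\widetilde f-f^*\|_2^2$. The infimum is over randomized algorithms making at most $q$ adaptive queries, and the supremum is over $\mathcal G$ and all oracles.

\begin{theorem}\label{thm:sq}
For every integer $k\ge1$ there are positive constants $c,C,n_0$, depending only on $k$, such that for $n\ge n_0$,
\begin{align*}
R(n,p,q)&\le C\Big(\frac{\log\log n}{\log n}\Big)^{k/2}&&\text{if }q\ge p^k(\log n)^C,\\
R(n,p,q)&\ge c\Big(\frac{\log\log n}{\log n}\Big)^{k/2}&&\text{if }1\le q\le c\,p^{k+1}/n .
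\end{align*}
\end{theorem}

Theorem~\ref{thm:sq} does not use Assumption 5. Its proof shows that $\|h\|_2^2\le1/n$ once $|\cA^*|$ exceeds a multiple of $\log n$. The search in Remark~\ref{rem:search} therefore has a polynomial rate on all of $\mathcal G$ when, for example, $\log p\le n^{1/3}$. Under Assumption 5, logarithmic rates are unavoidable for all polynomial-time procedures.

\begin{prop}\label{prop:log}
Suppose Assumption 5 holds and the kernel is Gaussian. For every $C$ there is an $s$ such that, for any $n=n(p)\to\infty$, no $\widetilde f$ that can be fitted and evaluated in time $O(p^C)$ has
\[
\E\|\widetilde f-f^*\|_2^2=o\{(\log n)^{-s/2}\}
\]
uniformly over the laws satisfying Assumption 2 with uniform covariates, $\pi^*\equiv1/2$ and $|\cA^*|\le s$.
\end{prop}

\section{Conclusion}\label{sec:conclusion}

In the model studied here, and under the sparse parity hypothesis, one spectral integral decides whether selection and oracle-variance inference are tractable. The Gaussian kernel is on the tractable side, although its uniform polynomial-time imputation rates are only logarithmic. The response model has two roles. It repairs the slow rate, and it prevents nonresponse from hiding the informative covariates.

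The positive results have three limitations. They use constant noise variance, which cannot simply be dropped (Remark~\ref{rem:binary}). They concern a constant plus one RKHS element, and we make no claim for sums of components on different subsets. Finally, the constant $c_\tau$ comes from compactness and may be very small, so we make no claim about performance at moderate sample sizes.

\appendix
\section{Proofs}\label{sec:proofs}

Unspecified constants $C,c$ may change from line to line.

\subsection{Selection and inference}

We use the Levinson--Beurling theorem \citep[Chapter VII]{Koosis}. Let $\nu$ be a finite complex measure on $\R$ with
\[
\int_0^\infty\frac{\log\{1/|\nu|([x,\infty))\}}{1+x^2}\,dx=\infty .
\]
If the Fourier transform of $\nu$ vanishes on an interval, then $\nu=0$.

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
We first show that if $v=\sum_j\phi_j^2$ is constant on $I$ and $\sum_j\|\phi_j\|_K^2\le B^2$, then $v=0$.

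Let $a_j$ represent $\phi_j$ as in \eqref{eq:rkhs}. The Cauchy--Schwarz inequality and the monotonicity of $S$ give
\[
\|a_j\|_{L^1}\le\|\phi_j\|_K,\qquad\|a_j1_{|\omega|>R}\|_{L^2}\le S(R)^{1/2}\|\phi_j\|_K .
\]
Thus $v(t)=\int e^{\ii\omega t}a(\omega)\,d\omega$ with $a=\sum_ja_j*a_j\in L^1$. For $|\omega|>2R$ we have $|a_j*a_j|\le2|a_j|*(|a_j|1_{|\cdot|>R})$. Young's inequality then gives
\[
\|a1_{|\omega|>2R}\|_{L^2}\le2B^2S(R)^{1/2}.
\]

The function $\int_0^{1/2}\{v(t+u)-v(t-u)\}\,du$ vanishes for $|t|\le1/2$. It is the Fourier transform of $ab$, where $b(\omega)=2\ii\{1-\cos(\omega/2)\}/\omega$. The function $b$ is bounded, square integrable and nonzero almost everywhere. Hence $\int_{2R}^\infty|ab|\le CS(R)^{1/2}$. Since $\cK=\infty$, the Levinson--Beurling theorem gives $ab=0$, so $v=0$.

Now suppose the lemma fails. Then there are admissible functions $v^{(N)}$ with $\langle v^{(N)},1\rangle\ge\tau^2$ and $|\langle v^{(N)},L_j\rangle|\le1/N$ for $1\le j\le N$. Write $v^{(N)}(t)=\langle K_t,T_NK_t\rangle_K$, where $K_t=K_1(t,\cdot)$ and $T_N=\E(\phi\otimes\phi)$ is positive with trace at most $B^2$.

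A subsequence of $T_N$ converges weakly in the Hilbert--Schmidt space. Its limit $T$ is positive, and has trace at most $B^2$ by Fatou's lemma. Along this subsequence, $v^{(N)}$ converges pointwise and boundedly to $v(t)=\langle K_t,TK_t\rangle_K$. Diagonalizing $T$ shows that $v$ is a continuous sum of squares of the form treated above. It is orthogonal to every $L_j$ with $j\ge1$, so it is constant on $I$. Therefore $v=0$, which contradicts $\langle v,1\rangle\ge\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Let $t_{l,j,r}=\E\{Y^rL_j(X_l)/\rho_l(\bX)\}$, and condition on a $D_1$ in the event of Assumption 4. For small $c_\tau$ we have $b_n\ge1$.

The bias of $T_{l,j,r}$ from the estimated weights is at most $Ca_n$. The bias from clipping is at most $CM/b_n^2$. The summands are bounded by $\kappa^{-2}b_n^2$ and have variance at most $\kappa^{-4}M$. By Bernstein's inequality and a union bound,
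\[
\max_{l,j,r}|T_{l,j,r}-t_{l,j,r}|\le\gamma_n
\]
with conditional probability at least $1-1/n$.

Weighting by $1/\rho_l$ makes $X_l$ uniform and independent of the other covariates, whose law is unchanged. For $l\notin\cA^*$, neither $\E(Y\mid\bX)$ nor $\E(Y^2\mid\bX)=f^*(\bX)^2+\sigma_0^2$ depends on $X_l$. Hence $t_{l,j,r}=0$, and $\widehat\cA\subseteq\cA^*$.

For $l\in\cA^*$ and $j\ge1$, the function \eqref{eq:v} satisfies
\[
\langle v_l,L_j\rangle=t_{l,j,2}-2\mu\,t_{l,j,1},\qquad\langle v_l,1\rangle=\E(h^2/\rho_l)\ge\kappa\|h\|_2^2 .
\]
Here $|\mu|\le M^{1/4}+B$, because $|h|\le B$. The restriction of $K_s$ to a coordinate line is $K_1$. Thus each section $h(\cdot,\bx_{\cA^*\setminus l})$ has $\cH_1$-norm at most $B$.

If $\|h\|_2\ge\tau$, apply Lemma~\ref{lem:flat} with $\kappa^{1/2}\tau$. It gives $j\le J$ and $r\in\{1,2\}$ with $|t_{l,j,r}|\ge\eta_0/(1+2|\mu|)$. For small $c_\tau$ this exceeds $2\gamma_n$, and also $\log n\ge J$. Therefore $l\in\widehat\cA$.
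\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
Put $\lambda=n^{-1/3}$, and let $f_\lambda$ minimize the population version of \eqref{eq:ridge}. Compare it with $f^*$ if $\widehat\cA=\cA^*$, and with the constant $\mu$ otherwise. This gives
\[
\kappa\|f_\lambda-f^*\|_2^2\le\lambda(\mu^2+B^2)+\|h\|_2^2\,1(\widehat\cA\ne\cA^*).
\]
Comparison with zero gives $\E\,\delta(Y-f_\lambda)^2\le\E Y^2$.

Let $\Phi_{\bx}$ be the feature map, so that $\|\Phi_{\bx}\|^2\le2$. Let $\widehat\Sigma$ be the average of $\delta_i\Phi_{\bx_i}\otimes\Phi_{\bx_i}$ over $D_3$. By the two normal equations, $(\widehat\Sigma+\lambda)(\widehat f-f_\lambda)$ is the centered average of $\delta_i\{y_i-f_\lambda(\bx_i)\}\Phi_{\bx_i}$. Hence $\E\|\widehat f-f_\lambda\|_\infty^2\le C/(n\lambda^2)=Cn^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Theorem~\ref{thm:select} and Lemma~\ref{lem:ridge} give $\|\widehat f-f^*\|_2=O_{\mathbb P}(n^{-1/6})$ in case (a). In case (b), applying them with arbitrarily small $\tau$ gives $\|\widehat f-f^*\|_2=o_{\mathbb P}(1)$.

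Let $y_i^\circ=f^*(\bx_i)+\delta_i\epsilon_i/\pi^*(\bx_i)$. With all functions evaluated at $\bx_i$,
\[
\widehat y_i-y_i^\circ=(1-\delta_i/\widehat\pi)(\widehat f-f^*)+\delta_i\epsilon_i(1/\widehat\pi-1/\pi^*).
\]
Given the training half, these differences are independent and identically distributed. Their second moment is $o_{\mathbb P}(1)$. Their mean has absolute value at most
\[
\kappa^{-1}\|\widehat\pi-\pi^*\|_2\|\widehat f-f^*\|_2=o_{\mathbb P}(n^{-1/2}).
\]
Thus $\widehat\theta=n^{-1}\sum_iy_i^\circ+o_{\mathbb P}(n^{-1/2})$ and $n^{-1}\sum_i(\widehat y_i-y_i^\circ)^2=o_{\mathbb P}(1)$. The $y_i^\circ$ have mean $\theta^*$, variance $\sigma^2$ and bounded fourth moments. Lyapunov's theorem and Chebyshev's inequality finish the proof.
\end{proof}

\subsection{Reductions from sparse parity}

Write $O=(\delta,\delta Y)$. Sparse parities were embedded in a continuous design by \citet{KK}. We need a reduction that also produces a prescribed conditional law of $O$.

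We suppress rounding. In each application below, the required draws can be tabulated to total variation error $p^{-C'}$ at cost $p^{O(C')}$, with an exponent that does not depend on $s$.

\begin{lemma}\label{lem:reduce}
Suppose Assumption 5 holds. For every $C$ there is an $s$ with the following property. Suppose that under $P_\cA$, where $\cA=\{l_1<\dots<l_s\}$, the covariates are uniform and $O$ has conditional density
\begin{equation}\label{eq:density}
1+\sum_rc_r(o)\prod_{i=1}^s\psi_{r,i}(x_{l_i})
\end{equation}
relative to a law $Q$. Suppose that all functions here are real, with
\[
|\psi_{r,i}|\le1,\qquad\langle\psi_{r,i},1\rangle=0,\qquad\int c_r\,dQ=0,\qquad\sum_r\|c_r\|_\infty\le\tfrac12 .
\]
Then $\{P_\cA\}$ is $p^C$-indistinguishable from $P_0=\mathrm{Unif}(I^p)\otimes Q$.
\end{lemma}

\begin{proof}
Divide the coordinates into $s$ consecutive blocks of nearly equal size. Given a parity sample $(\boldsymbol z,b)$, choose $r$ with probability $2\|c_r\|_\infty$. With the remaining probability, output a draw from $P_0$.

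Given $r$, draw independently each $X_l$ in block $i$ from the density $1+z_l\psi_{r,i}$, and $O$ from the $Q$-density $1+bc_r/\|c_r\|_\infty$. Under the null, the output has law $P_0$. Under the alternative, the only nonconstant monomial in $(\boldsymbol z,b)$ with nonzero mean is $b\prod_{l\in\cA}z_l$, and its mean is $1/2$. So the output has density \eqref{eq:density} whenever $\cA$ meets every block.

After a random permutation of the coordinates, $\cA$ meets every block with probability bounded below in terms of $s$. Suppose a distinguishing test with constants $\alpha<\beta$ exists. Try a large constant number of permutations. For each, estimate the acceptance probability from a sufficiently large constant number of runs. Declare the alternative if some estimate exceeds $(\alpha+\beta)/2$. This solves the parity problem in polynomial time with an exponent depending only on $C$, which contradicts Assumption 5 for a suitable $s$.
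\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take $s$ from Lemma~\ref{lem:reduce}.

\emph{Membership in the RKHS.} We use the cutoff construction of \citet{Ingham}. Let $W(\omega)=S(|\omega|+\pi)^{s/2}$, which lies in $(0,1]$. For $j\ge1$ let $R_j=\inf\{R\ge1:W(R)\le e^{-j}\}$. Then
\[
\sum_jR_j^{-1}=\int_1^\infty\frac{\#\{j:R_j<R\}}{R^2}\,dR\le\int_1^\infty\frac{\log\{1/W(R)\}}{R^2}\,dR<\infty .
\]
Let $\xi$ be a sum of independent uniform variables on $[-e/R_j,e/R_j]$. Then $|\xi|\le a$ for some finite $a$. If $|\omega|\ge1$, each $j\le\log\{1/W(\omega)\}$ has $R_j\le|\omega|$, and so contributes a factor at most $1/e$ to $|\E e^{\ii\omega\xi}|$. Hence $|\E e^{\ii\omega\xi}|\le CW(\omega)$ for all $\omega$.

The function $\chi(t)=e^{\ii\pi t}\Pr(|t-\xi|\le1+a)$ equals $e^{\ii\pi t}$ on $I$. Its Fourier transform is bounded by
\[
C(1+|\omega|)^{-1}W(\omega-\pi)\le C(1+|\omega|)^{-1}\min\{1,S(\omega)^{s/2}\}.
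\]
By Assumption 1 and \eqref{eq:rkhs}, $\re\prod_l\chi(x_l)\in\cH_s$. Thus Assumption 2 holds for small $\tau$.

\emph{Indistinguishability.} The logistic density $g$ satisfies $|g'|+|g''|\le Cg$. Expand
\[
g(y-\tau\cos u)=\sum_{r\ge0}g_r(y)\cos(ru).
\]
For $\tau\le1$, the second derivative in $u$ of the left side is bounded by $C\tau g_0(y)$. Hence $|g_r|\le C\tau r^{-2}g_0$ for $r\ge1$. Also $\int g_r=0$ for $r\ge1$, and $g_0$ is the marginal density of $Y$.

With $u=\pi\sum_{l\in\cA}x_l$, the conditional density of $O$ relative to its marginal is
\[
1+\delta\sum_{r\ge1}\frac{g_r(y)}{g_0(y)}\cos(ru).
\]
Each $\cos(ru)$ is a signed sum of at most $2^s$ products of the mean-zero functions $\cos(\pi rx_l)$ and $\sin(\pi rx_l)$. Lemma~\ref{lem:reduce} therefore applies for all sufficiently small $\tau$.

\emph{Consequences.} A successful selector would give the distinguishing test $\widehat\cA\ne\emptyset$. Next, $\theta^*=0$ under all the laws. If $\sigma_0^2$ is the logistic variance, then $\sigma^2=2\sigma_0^2+\tau^2/2$ under $P_\cA$ and $\sigma^2=2\sigma_0^2+\tau^2$ under $P_0$. An estimator with the stated limit would give the distinguishing test $\sqrt n|\widetilde\theta|\le1$.
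\end{proof}

Fix $\omega_0>0$ with $S(\omega_0)>0$. Let $\mathcal B$ be the space of complex functions whose Fourier transform is square integrable and supported in $[-\omega_0,\omega_0]$. By Assumption 1, a tensor product of $s$ elements of $\mathcal B$ has finite norm \eqref{eq:rkhs}. The space $\mathcal B$ is dense in $C(I;\mathbb C)$. Indeed, a measure on $I$ that annihilates $\mathcal B$ has an entire Fourier transform that vanishes on an interval.

\begin{rem}\label{rem:binary}
Take $\phi\in\mathcal B$ real, odd and nonzero, and let $\pi^*\equiv1/2$. Let $Y\in\{\pm1\}$ have conditional mean $h=\tau\prod_{l\in\cA}\phi(x_l)$, with uniform covariates. The conditional density of $O$ is $1+\delta yh$, so Lemma~\ref{lem:reduce} applies for small $\tau$. Without constant variance, selection is thus hard under Assumption 5 for every kernel in Assumption 1.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
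Take $s$ from Lemma~\ref{lem:reduce}. We construct a response probability that biases the mean and also cancels the signal in the squared outcome.

\emph{Step 1: a univariate factor.} We claim that there is $\phi\in\mathcal B$, with $|\phi|$ uniformly as close to one on $I$ as desired, such that
\begin{equation}\label{eq:moments}
\psi_{j,d}=|\phi|^{d-j}\phi^j\ \text{ has mean zero on }I\qquad(1\le j\le4,\ -2\le d\le2).
\end{equation}
Start from $\phi^\circ(t)=r(t)e^{\ii\pi t}$, where $r(t)=1+\varepsilon\cos(9\pi t)$ and $\varepsilon>0$ is small. Translation by $2/9$ shows that $\phi^\circ$ satisfies \eqref{eq:moments}. The twenty means define a map $\Lambda$ into $\mathbb C^{20}$. It is continuously differentiable near $\phi^\circ$ in the real Banach space $C(I;\mathbb C)$.

For real $g$, the derivative of $\Lambda$ in the direction $\ii g\phi^\circ$ has entries $\frac{\ii j}2\int_Ig(t)r(t)^de^{\ii j\pi t}dt$. If the derivative were not onto, there would be complex $c_{j,d}$, not all zero, with
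\[
\re\sum_{j,d}c_{j,d}\,r(t)^de^{\ii j\pi t}=0
\]
on $I$, and hence on $\R$ by periodicity. Translate $t$ by multiples of $2/9$. The frequencies $\pm1,\dots,\pm4$ are distinct modulo $9$, so $\sum_dc_{j,d}r(t)^d=0$ for each $j$. Since $r$ takes infinitely many values, all $c_{j,d}$ vanish. Thus the derivative is onto.

By density, the derivative is a bijection on some $40$-dimensional real subspace $V\subset\mathcal B$. By the implicit function theorem, every $\phi'$ near $\phi^\circ$ has a correction $w\in V$ with $\Lambda(\phi'+w)=0$, and $w\to0$ as $\phi'\to\phi^\circ$. Taking $\phi'\in\mathcal B$ proves the claim.

\emph{Step 2: the laws.} Write $\prod_{l\in\cA}\phi(x_l)=Re^{\ii u}$ with $R>0$, and set
\[
h=\tau R\cos u,\qquad2\pi^*=1+\tau R^{-1}\cos u+2(R^{-2}-1)\cos2u .
\]
Let $Y\in\{-1,0,1\}$ satisfy
\begin{equation}\label{eq:three}
\Pr(Y=\pm1\mid\bX)=\tfrac12\big(\tfrac12+h^2\pm h\big).
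\end{equation}
For small $\tau$ this is a valid law with conditional mean $h$ and conditional variance $1/2$, and $\|h\|_K\le B$. Since $\phi=\psi_{1,1}$ has mean zero, $\theta^*=0$.

Put $Z_{j,d}=R^d\cos(ju)=\re\prod_{l\in\cA}\psi_{j,d}(x_l)$. Direct expansion gives
\begin{align*}
2\pi^*&=1+\tau Z_{1,-1}+2(Z_{2,-2}-Z_{2,0}),\\
2\pi^*h&=\tfrac{\tau^2}2+\tau\big(Z_{1,-1}+\tfrac\tau2Z_{2,0}+Z_{3,-1}-Z_{3,1}\big),\\
2\pi^*h^2&=\tfrac{\tau^2}2+\tau^2\big\{\tfrac\tau4(3Z_{1,1}+Z_{3,1})+Z_{2,0}-\tfrac12Z_{2,2}+\tfrac12(Z_{4,0}-Z_{4,2})\big\}.
\end{align*}
Every nonconstant term that depends on $R$ alone has cancelled.

\emph{Step 3: the reduction.} Consider finite linear combinations of products $\prod_{i=1}^s\psi_i(x_{l_i})$, where the $\psi_i$ are real, have mean zero and are bounded by one. Let $\|\cdot\|_*$ be the infimum of the sum of the absolute coefficients.

Splitting into real and imaginary parts shows that $\|Z_{j,d}\|_*\le C_s$. Telescoping the products shows that
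\[
\|Z_{2,-2}-Z_{2,0}\|_*\le C_s\sup_I\big||\phi|-1\big| .
\]
Choose first $\phi$ and then $\tau$. The terms after the leading constants in the three identities then have arbitrarily small norm $\|\cdot\|_*$. In particular, we can ensure $\pi^*\in[1/4,3/4]$.

By \eqref{eq:three}, each of the three values $o'$ of $O$ with $\delta=1$ has conditional probability $Q(o')+d_{o'}(\bx_\cA)$, with $\|d_{o'}\|_*$ arbitrarily small. Here $Q$ is determined by
\[
Q(\delta=1)=\tfrac12,\qquad\E_Q(Y\mid\delta=1)=\tfrac{\tau^2}2,\qquad\E_Q(Y^2\mid\delta=1)=\tfrac{1+\tau^2}2 .
\]
All four atoms of $Q$ exceed $1/10$ for small $\tau$. The conditional density of $O$ is
\[
1+\sum_{o'}d_{o'}(\bx_\cA)\big\{1(o=o')/Q(o')-2(1-\delta)\big\},
\]
which has the form \eqref{eq:density}.

The null law $P_0$ is the observed-data law of a member of $\mathcal M_s$ with $\pi^*\equiv1/2$ and $f^*\equiv\theta^*=\tau^2/2$. An estimator satisfying the bound in the theorem with $c=\tau^2/4$ would give the distinguishing test $\widetilde\theta<\tau^2/4$.
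\end{proof}

\subsection{The Gaussian kernel}

Put $\eta=n^{-1/2}$, and let $m$ be the largest integer with $m^m\le n$. Then $m\sim\log n/\log\log n$. Constants may depend on $k$, and $n$ is large. For a multi-index $\bj$, write $L_{\bj}=\prod_lL_{j_l}(x_l)$ and $|\bj|=\sum_lj_l$.

\begin{lemma}\label{lem:gauss}
Let $v=\E\phi^2$, where $\phi$ is a random element of the unit ball of $\cH_k$. If $|\langle v,L_{\bj}\rangle|\le20\eta$ whenever $0<|\bj|<m$, then $\bar v=\langle v,1\rangle\le C_1m^{-k/2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:rkhs} and Plancherel's identity, $\int_{\R^k}v\le(2\pi)^{k/2}$. By \eqref{eq:rkhs} and Cauchy--Schwarz, $v$ extends to an entire function with $|v(\boldsymbol z)|\le\exp(2\|\im\boldsymbol z\|^2)$.

Let $T$ be the Taylor polynomial of $v$ at zero of total degree less than $m$. Apply Cauchy's estimate with radius $\sqrt m$ on each line through zero. This gives
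\begin{equation}\label{eq:taylor}
|v(\bt)-T(\bt)|\le2\big(e^2\|\bt\|/\sqrt m\big)^m\qquad(\|\bt\|\le\sqrt m/2).
\end{equation}
Since $\eta\le m^{-m/2}$, it follows that $|\langle T-\bar v,L_{\bj}\rangle|\le22(e^2\sqrt{k/m})^m$ for all $|\bj|<m$.

Let $r_m=\sqrt m/(8e^2\sqrt k)$. Expand $T-\bar v$ in the Legendre basis, and use $|L_j(t)|\le\{2\max(1,|t|)\}^j$. For $\|\bt\|\le r_m$,
\[
|T(\bt)-\bar v|\le22(2m^2)^k(2r_m)^m\big(e^2\sqrt{k/m}\big)^m=22(2m^2)^k4^{-m}.
\]
With \eqref{eq:taylor}, this gives $v\ge\bar v-C2^{-m}$ on a ball of volume $cm^{k/2}$. Since $v\ge0$ on $\R^k$, the bound on its integral proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sq}]
Call the signal strong if $\|h\|_2^2>C_1m^{-k/2}$. The univariate Gaussian integral operator on $I$ has norm $\varrho<1$, because its Hilbert--Schmidt norm is less than one. By tensorization, $\|h\|_2^2\le\varrho^{|\cA^*|}$. A strong signal therefore has $|\cA^*|\le s_n=\lceil C\log m\rceil$.

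\emph{First round.} Query $\delta YL_{\bj}$ and $\delta Y^2L_{\bj}$ for all $\bj$ with $0<|\bj|<m$ and support of size at most $k$. Let $\widehat\cA$ be the union of the supports for which some answer exceeds $\eta$ in absolute value. The expectation is zero unless the support lies in $\cA^*$, so $\widehat\cA\subseteq\cA^*$.

Suppose $U\subseteq\cA^*\setminus\widehat\cA$ has size $k$. Then $|\E(Y^rL_{\bj})|\le4\eta$ for $r=1,2$ and all queried $\bj$ supported in $U$. Since $|\mu|\le2$, the function $v(\bt)=\E h(\bt,\bX_{\cA^*\setminus U})^2$ satisfies the hypothesis of Lemma~\ref{lem:gauss}. Its mean is $\|h\|_2^2$. Thus a strong signal has $|\cA^*\setminus\widehat\cA|<k$.

If $|\widehat\cA|>s_n$, the signal is not strong, and we reset $\widehat\cA=\emptyset$.

\emph{Second round.} Let $D=\lceil2e^2s_n+k\log m\rceil$. Query $\delta YL_{\bj}$ for all $|\bj|<D$ whose support has fewer than $k$ elements outside $\widehat\cA$. This estimates the corresponding orthonormal Legendre coefficient $\beta_{\bj}$ of $f^*$ to within $\gamma=2\cdot3^{D/2}\eta=m^{O(1)}\eta$.

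Keep the estimates that exceed $2\gamma$ in absolute value, and set all other coefficients to zero. Every coefficient then has error at most $|\beta_{\bj}|$, and every queried coefficient has error at most $3\gamma$. The two rounds use at most $p^km^{O(1)}$ queries.

If the signal is not strong, the squared error is at most $\|h\|_2^2+9\gamma^2\le Cm^{-k/2}$.

If it is strong, every coefficient of degree less than $D$ supported in $\cA^*$ was queried. There are at most $2^{s_n+D}=m^{O(1)}$ of them. By \eqref{eq:rkhs}, each $D$th derivative of $h$ in a unit direction is bounded by $(2^DD!)^{1/2}$. The squared Taylor remainder on the cube is therefore at most
\[
(2s_n)^D/D!\le(2es_n/D)^D\le e^{-D}\le m^{-k}.
\]
The total squared error is at most $m^{-k}+m^{O(1)}/n$.
\end{proof}

The lower bound needs two constructions. The first shows that a bounded factor that does not decay can be imitated on $I$ at a cost of $m^{1/4}$ in norm.

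\begin{lemma}\label{lem:window}
There is an entire function $w_m$ with $\sup_I|w_m-1|=o(1/n)$ and the following property. If $\phi$ is entire and $|\phi(z)|\le Ce^{\Omega|\im z|}$ for some constants $C,\Omega$, then $\|\phi w_m\|_K\le C_\phi m^{1/4}$.
\end{lemma}

\begin{proof}
We use two facts from \citet{SHS}. The complex univariate Gaussian RKHS consists of the entire $g$ for which $\iint|g(x+\ii y)|^2e^{-2y^2}dx\,dy$ is finite, and this integral is a constant multiple of $\|g\|_K^2$. The functions $e^{-z^2/2}z^j/\sqrt{j!}$ form an orthonormal basis.

Let $W(z)=e^{-z^2/2}\sum_{j<m}(z^2/2)^j/j!$ and $w_m(z)=W(z/2)$. Then
\[
\|W\|_K^2=\sum_{j<m}\binom{2j}j4^{-j}\le2\sqrt m .
\]
Since $e^{2\Omega|y|-2y^2}\le C_\Omega e^{-y^2/2}$, a change of variables gives $\|\phi w_m\|_K^2\le C\|W\|_K^2$.

For $t\in I$, the quantity $1-w_m(t)$ is the probability that a Poisson variable with mean $t^2/8$ is at least $m$. It is at most $8^{-m}/m!\le(e/8)^mm^{-m}$. This is $o(1/n)$, because $n<(m+1)^{m+1}\le e(m+1)m^m$.
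\end{proof}

The second construction hides both moments from every set of $k$ covariates, using at most $k$ nondecaying factors in each term. This count produces the sharp exponent. It adapts the construction of $k$-uniform quantum states from orthogonal arrays \citep{GZ}.

\begin{lemma}\label{lem:code}
Let $s=4k$. There is a bounded function $G$ on $I^s$ such that, for uniform $\bX$ and all $|U|\le k$,
\[
\E(G\mid\bX_U)=0,\qquad\E(G^2\mid\bX_U)=1 .
\]
Moreover, there is $G_m\in\cH_s$ with $\|G_m\|_K\le Cm^{k/4}$ and $\sup_{I^s}|G_m-G|=o(1/n)$.
\end{lemma}

\begin{proof}
Fix a prime $N\ge s$. The functions $\sqrt2\cos(\pi at)$ and $\sqrt2\sin(\pi at)$, for $1\le a<N$, are orthonormal on $I$ and have mean zero. Multiply each by $g_\varepsilon(t)=\sin(\varepsilon t)/(\varepsilon t)$, subtract a multiple of $g_\varepsilon$ to restore mean zero, and apply Gram--Schmidt on $I$.

Call the results $c_a$ and $s_a$. Each is $g_\varepsilon$ times a trigonometric polynomial, and that polynomial tends to the original function uniformly on $\R$ as $\varepsilon\to0$. Fix a small $\varepsilon$, and put $\phi_a=(c_a+\ii s_a)/\sqrt2$. These functions are band-limited and square integrable, so they have finite Gaussian norm. They satisfy $\sum_{a\ge1}|\phi_a|^2\le N$ on $\R$. For $a,b\ge1$, under the uniform law on $I$,
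\begin{equation}\label{eq:orth}
\E\phi_a=0,\qquad\E\phi_a\phi_b=0,\qquad\E\phi_a\overline{\phi_b}=1(a=b).
\end{equation}

Akhiezer's theorem states that an entire function of exponential type that is bounded and nonnegative on $\R$ equals $|\phi_0|^2$ there, for some entire $\phi_0$ of exponential type \citep[Section 7.5]{Boas}. Apply it to $N-\frac12\sum_a(c_a^2+s_a^2)$. Then
\[
\sum_{a=0}^{N-1}|\phi_a|^2=N\ \text{ on }\R,\qquad\E|\phi_0|^2=1 .
\]
Since $\phi_0$ is bounded on $\R$, the Phragm\'en--Lindel\"of principle gives $|\phi_0(z)|\le\sqrt Ne^{\Omega|\im z|}$ for some $\Omega$.

Let $P$ range over the $N^k$ monic polynomials of degree $k$ over $\mathbb F_N$, and define
\[
F(\bx)=N^{-k/2}\sum_P\prod_{l=1}^s\phi_{P(l)}(x_l),\qquad G=\sqrt2\re F .
\]
It suffices to take $|U|=k$, which leaves $3k$ coordinates outside $U$. Each $P$ has at most $k$ zeros, and distinct $P,P'$ agree in at most $k-1$ places. So for every pair $P,P'$ there is $l\notin U$ at which both are nonzero, and at which they differ if $P\ne P'$.

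Integrate over that coordinate and use \eqref{eq:orth}. This gives $\E(F\mid\bX_U)=\E(F^2\mid\bX_U)=0$, and it removes the off-diagonal terms of $|F|^2$. The vectors $(P(l))_{l\in U}$ cover $\mathbb F_N^k$ exactly once, so
\[
\E(|F|^2\mid\bX_U)=N^{-k}\prod_{l\in U}\sum_{a=0}^{N-1}|\phi_a(X_l)|^2=1 .
\]
The claims about $G$ follow from $G^2=|F|^2+\re F^2$.

Define $G_m$ by replacing $\phi_0$ with $\phi_0w_m$. Each term has at most $k$ such factors, so Lemma~\ref{lem:window} gives both bounds.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sq}]
Take $\tau=cm^{-k/4}$ so that $\|\tau G_m\|_K\le1$. Form $s=4k$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. Let $\cA$ contain one uniformly chosen coordinate from each block. Define three laws, all with uniform covariates and $\pi^*\equiv1/2$.
\begin{itemize}
\item $P_\cA\in\mathcal G$ is given by \eqref{eq:three} with $h=h_\cA=\tau G_m(\bx_\cA)$.
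\item $P'_\cA$ is given by \eqref{eq:three} with $h=\tau G(\bx_\cA)$. Its total variation distance from $P_\cA$ is $o(1/n)$.
\item $P_0\in\mathcal G$ has $Y\in\{-1,0,1\}$ independent of $\bX$, with mean zero and second moment $1/2+\tau^2$.
\end{itemize}

We follow the orthogonality argument of \citet{BFJKMR}. For bounded functions $\alpha,\beta$,
\[
H_\cA=\frac{dP'_\cA}{dP_0}-1=\alpha(O)\,G(\bX_\cA)+\beta(O)\{G(\bX_\cA)^2-1\}.
\]
Condition on $O$ and the shared covariates. By Lemma~\ref{lem:code}, $H_\cA$ and $H_{\cA'}$ are orthogonal under $P_0$ unless $|\cA\cap\cA'|>k$. For each $\cA$, a fraction at most $Cp^{-k-1}$ of the sets $\cA'$ have such an overlap.

The norm of the Gram matrix is at most its largest absolute row sum. Hence every query $g$ satisfies $\E_\cA(\E_{P_0}gH_\cA)^2\le Cp^{-k-1}$. By Markov's inequality and the total variation bound,
\[
\Pr\nolimits_\cA\big(|\E_{P_\cA}g-\E_{P_0}g|>\eta\big)\le Cnp^{-k-1}.
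\]

Let the oracle return $\E_{P_0}g$ whenever this is a valid answer, and the true expectation otherwise. Fix the random seed of the algorithm, and let $\widetilde f_0$ be its output under $P_0$. If $q\le cp^{k+1}/n$, a union bound shows that the output is also $\widetilde f_0$ for at least half of the sets $\cA$. For these sets,
\[
\|\widetilde f_0\|_2^2+\|\widetilde f_0-h_\cA\|_2^2\ge\tfrac12\|h_\cA\|_2^2\ge\tau^2/4 .
\]
Averaging over $\cA$ and the seed gives $R(n,p,q)\ge\tau^2/16$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Take $s$ from Lemma~\ref{lem:reduce}, and use the cosine laws of Theorem~\ref{thm:converse} with $\tau=c(\log n)^{-s/4}$. The proof of their indistinguishability uses no property of the kernel and allows $\tau$ to depend on $p$.

By Lemma~\ref{lem:window}, the function $\tau\re\prod_{l\in\cA}e^{\ii\pi x_l}w_m(x_l)$ has norm at most $B$ for small $c$. On the cube, it differs from the cosine regression function by $o(1/n)$. Replacing one by the other therefore changes the law of $n$ observations by $o(1)$ in total variation.

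Suppose $\widetilde f$ has the stated risk, which is $o(\tau^2)$. Draw a new uniform $\bX$, and accept if $|\widetilde f(\bX)|>\tau/4$. Under $P_0$ the acceptance probability tends to zero. Under $P_\cA$ it is at least $2/3-o(1)$, because the cosine exceeds $1/2$ in absolute value with probability $2/3$. This contradicts Lemma~\ref{lem:reduce}.
\end{proof}

\end{document}
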